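\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\tridiag}{\operatorname{tridiag}}

\begin{document}

\title{A short proof of uniform convergence of the Galerkin V-cycle for the
two-dimensional fractional Feynman--Kac difference scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The V-cycle multigrid method (MGM) with linear or bilinear interpolation,
Galerkin coarse matrices and damped Jacobi smoothing converges uniformly on dyadic
grids for two families of Toeplitz matrices
[Chen, Deng \& Serra-Capizzano, J. Sci. Comput. \textbf{74}, 1034--1059 (2018)].
They are $\tridiag(a_1,a_0,a_1)$ with $-a_0\le 2a_1<a_0$, and
$c_1I\otimes I+c_2(I\otimes L+L\otimes I)$ with $c_1\ge0$, $c_2>0$,
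$L=\tridiag(-1,2,-1)$. We give a short, self-contained proof of these results.
It has two features.
(1) The approximation property comes from a one-line identity for affine functions,
so that neither interpolation error estimates nor closed formulas for the coarse
matrices are needed.
(2) The constants improve. In two dimensions, with $l$ pre- and $l$ post-smoothing
steps of weight $\omega$, the energy norm bound $1536/(2l\omega+1536)$ for
$0<\omega\le1/4$ becomes $16/(2l\omega+16)$ for $0<\omega\le 2/3$.
The estimates apply to the difference schemes of the cited paper for the fractional
Feynman--Kac equation with constant potential.
\end{abstract}

\section{Introduction}

The classical theory of the V-cycle multigrid method (MGM) derives a convergence
rate independent of the number of levels from a condition on the smoother and an
approximation property \cite{BD,BH,BP,McC}. The second condition is the difficult
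one. For finite elements it is deduced from elliptic regularity. For constant
stencils it can be studied with Fourier modes, which the grid transfers couple in
small groups \cite{Hack,TOS}; see \cite{DT} for an early treatment of the V-cycle
along these lines. For Toeplitz matrices and matrix algebras, this approach leads to
conditions on the symbol of the prolongation at the mirror points of the zeros of the
symbol of the matrix \cite{FS91,FS96}, and to the optimality theorems of
\cite{AD,ADS}. Napov and Notay \cite{NN10,NN11} showed how to bound the V-cycle rate
by Fourier analysis on pairs of consecutive levels.

Chen, Deng and Serra-Capizzano \cite{CDS} obtained explicit estimates for the
matrices which arise from the backward fractional Feynman--Kac equation with
constant potential,
\begin{equation}\label{FK}
{}^s_cD_t^\alpha G=\kappa_\alpha\Delta G,\qquad 0<\alpha<1,\quad\kappa_\alpha>0,
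\end{equation}
where ${}^s_cD_t^\alpha$ is the Caputo fractional substantial derivative. Every
implicit time step leads to a shifted discrete Laplacian, and the estimates must be
uniform in the shift as well as in the mesh size. Their proof first finds the entries
of all coarse matrices in closed form, by a long induction. It then bounds the
interpolation error by second differences, bounds these by the residual through a
chain of matrix inequalities, and finally quotes the abstract V-cycle theorem.

We look instead at the errors which survive an exact coarse grid correction, and
show that they must oscillate. The reason is the identity
\begin{equation}\label{key}
(1+\xi)g(\xi)-(1-\xi)g(-\xi)=2\xi\,g(1),
\end{equation}
valid for every affine function $g$. Applied to the symbol of the matrix, it says
that each low frequency coefficient of such an error is at most the sum of the moduli
of its high frequency mirror coefficients. This holds on every level and for every
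shift. It then suffices to bound the symbol from below on the high frequencies, which
amounts to evaluating it at four points.

Much of the setting is borrowed. Lemma \ref{frame} is the argument of
Braess--Hackbusch and McCormick \cite{BH,McC}, which we include in full. The pairing
of sine modes is standard \cite{Hack,TOS}, and the tensor structure of the coarse
matrices is also used in \cite{CDS}. The work closest in method is \cite{NN11}. There
the V-cycle rate is controlled by the smoothing factor, provided that the tangent of
the angle between a low frequency eigenvector and the coarse space is bounded in
proportion to the eigenvalue. Our contribution is to observe that, for the present
stencils, \eqref{key} supplies a bound of this kind automatically, and to base the
whole proof on it.

Section 2 contains the framework and the tridiagonal case, and Section 3 treats the
block tridiagonal case. Section 4 specializes the estimates to the difference schemes
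for \eqref{FK}. A few remarks close the paper.

\section{Uniform convergence of the V-cycle MGM in 1D}

We begin with the system
\begin{equation}\label{sys1}
A_hv=f_h,\qquad A_h=\tridiag(a_1,a_0,a_1),\qquad -a_0\le 2a_1<a_0,
\end{equation}
of order $2^K-1$; in particular $a_0>0$. Level $k$, $1\le k\le K$, has $2^k-1$
unknowns. We suppress the sizes of matrices and put
\[
X=\tfrac12\tridiag(1,0,1),\qquad T(t)=I+tX,\qquad L=\tridiag(-1,2,-1)=2T(-1).
\]
The prolongation $P$ is linear interpolation: its columns are the even-numbered
columns of $I+X$, with nonzero entries $\frac12,1,\frac12$. The restriction is
$R=\frac12P^T$, and the coarse matrices are the Galerkin ones,
\begin{equation}\label{gal}
A_K=A_h,\qquad A_{k-1}=RA_kP.
\end{equation}
Let $D_k$ be the diagonal of $A_k$. For a symmetric positive definite matrix $A$ we
write $(u,v)_A=(Au,v)$ and $\|u\|_A^2=(u,u)_A$, where $(\cdot,\cdot)$ is the
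Euclidean inner product, with norm $\|\cdot\|$.

\medskip
\noindent\textbf{Algorithm 1 (V-cycle).} Fix $\omega>0$ and an integer $l\ge1$, and
let $B_1=A_1^{-1}$. For $k\ge2$, the vector $B_kf$ is the final value of $v$ in the
following steps, started from $v=0$.
\begin{enumerate}
\item Pre-smooth: repeat $v\leftarrow v+\omega D_k^{-1}(f-A_kv)$ $l$ times.
\item Coarse grid correction: $v\leftarrow v+PB_{k-1}R(f-A_kv)$.
\item Post-smooth: repeat $v\leftarrow v+\omega D_k^{-1}(f-A_kv)$ $l$ times.
\end{enumerate}
The error operators $E_k=I-B_kA_k$ therefore satisfy $E_1=0$ and
\begin{equation}\label{err}
E_k=(I-\omega D_k^{-1}A_k)^l\,(I-PB_{k-1}RA_k)\,(I-\omega D_k^{-1}A_k)^l .
\end{equation}

\subsection{Framework for the MGM}

The following classical lemma uses only \eqref{gal}, \eqref{err} and the facts that
$A_K$ is symmetric positive definite, $P$ is injective, and $R$ is a positive
multiple of $P^T$. Hence it serves in 2D as well.

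\begin{lemma}[cf.\ \cite{BH,McC}]\label{frame}
Suppose that, for $2\le k\le K$, we have
$\omega\lambda_{\max}(D_k^{-1}A_k)\le3/2$ and
\begin{equation}\label{app}
\|u\|_{D_k}^2\le m\|u\|_{A_k}^2\qquad\text{whenever }P^TA_ku=0 .
\end{equation}
Then $\|E_k\|_{A_k}\le\delta:=m/(2l\omega+m)$ for $1\le k\le K$.
\end{lemma}

\begin{proof}
We use induction on $k$, starting from $E_1=0$. Write $A=A_k$, $D=D_k$ and
$Y=\omega D^{-1}A$. The matrix $Y$ is self-adjoint for $(\cdot,\cdot)_A$, and its
eigenvalues $y$ lie in $[0,3/2]$. For such $y$,
\begin{equation}\label{scalar}
(1+2ly)(1-y)^{2l}\le\big[(1+2y)(1-y)^2\big]^l=\big[1-y^2(3-2y)\big]^l\le1 .
\end{equation}
Given $z$, split $v=(I-Y)^lz$ $A$-orthogonally as $v=u+Pw$ with $P^TAu=0$.
By \eqref{app},
$\|u\|_A^2=(u,Av)\le\sqrt m\,\|u\|_A\|Av\|_{D^{-1}}$, and so
$\|u\|_A^2\le(m/\omega)(Yv,v)_A$. Since $(1-\delta)m/\omega=2l\delta$, inequality
\eqref{scalar} gives
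\begin{equation}\label{half}
\|u\|_A^2+\delta\|Pw\|_A^2=\delta\|v\|_A^2+(1-\delta)\|u\|_A^2
\le\delta\big((I+2lY)v,v\big)_A\le\delta\|z\|_A^2 .
\end{equation}
Next, $RAv=A_{k-1}w$, so that $(I-PB_{k-1}RA)v=u+PE_{k-1}w$. The norm
$\|P\cdot\|_A$ is a constant multiple of $\|\cdot\|_{A_{k-1}}$, hence
$\|PE_{k-1}w\|_A\le\delta\|Pw\|_A$ by induction. For a second vector $z'$, with
$(I-Y)^lz'=u'+Pw'$ split in the same way, we obtain
\begin{align*}
(E_kz,z')_A=(u+PE_{k-1}w,\,u'+Pw')_A
&\le\|u\|_A\|u'\|_A+\delta\|Pw\|_A\|Pw'\|_A\\
&\le\delta\|z\|_A\|z'\|_A,
\end{align*}
by the Cauchy--Schwarz inequality and \eqref{half}.
\end{proof}

\begin{remark}
If pre- and post-smoothing use different admissible pairs $(l_1,\omega_1)$ and
$(l_2,\omega_2)$, apply \eqref{half} to $z$ with the first pair and to $z'$ with the
second. The same induction gives the bound $\sqrt{\delta_1\delta_2}$, where
$\delta_i=m/(2l_i\omega_i+m)$.
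\end{remark}

\subsection{Convergence estimates in 1D}

We have $A_h=a_0T(2a_1/a_0)$. Coarsening changes only the parameter of $T$ and a
scalar factor.

\begin{lemma}\label{coarse}
For $|t|\le1$,
\[
RT(t)P=\frac{3+2t}{4}\,T(\psi(t)),\qquad \psi(t)=\frac{1+2t}{3+2t}.
\]
The map $\psi$ fixes $-1$, and it sends each of the intervals $[0,\frac12]$ and
$[-1,b]$, $\frac12\le b\le1$, into itself.
\end{lemma}

\begin{proof}
Multiplying the stencils gives $RP=\frac18\tridiag(1,6,1)$ and
$RXP=\frac14\tridiag(1,2,1)$, which is the formula. For the rest, $\psi$ is increasing,
$\psi(0)>0$, and $t-\psi(t)=(t+1)(2t-1)/(3+2t)$.
\end{proof}

Fix a level $k\ge2$, and put $N=2^k$ and $j'=N-j$. The sine vectors
$\phi_j=\sqrt{2/N}\,(\sin(nj\pi/N))_{n=1}^{N-1}$, $1\le j<N$, form an orthonormal
basis, and
\[
X\phi_j=\xi_j\phi_j,\qquad \xi_j=\cos(j\pi/N)\in(-1,1),\qquad \xi_{j'}=-\xi_j .
\]
Thus $T(t)$ is positive definite for $|t|\le1$, with eigenvalues at most $2$.
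The low frequencies are $j<N/2$, that is, $\xi_j>0$. The vectors $\phi_j$ and
$\phi_{j'}$ agree at odd $n$, so their difference is supported on even $n$. By the
definition of $P$,
\begin{equation}\label{pj}
p_j:=(I+X)(\phi_j-\phi_{j'})=(1+\xi_j)\phi_j-(1-\xi_j)\phi_{j'}
\in\operatorname{range}P .
\end{equation}
We shall test the equation $P^TA_ku=0$ against these vectors and compare the
resulting coefficients by the next lemma.

\begin{lemma}\label{mirror}
Let $g$ be affine and nonnegative on $[-1,1]$, and let $q(\xi)=(1+\xi)g(\xi)$. Then
\[
0\le q(-\xi)\le q(\xi)\qquad\text{for }0\le\xi\le1 .
\]
\end{lemma}

\begin{proof}
If $g(\xi)=a+b\xi$, then $q(\xi)-q(-\xi)=2(a+b)\xi=2\xi g(1)\ge0$.
\end{proof}

\begin{lemma}\label{app1}
If $|t|\le1$ and $P^TT(t)u=0$, then $(T(t)u,u)\ge\min\{1,1-t\}\|u\|^2$.
\end{lemma}

\begin{proof}
Write $u=\sum_j\hat u_j\phi_j$ and $q(\xi)=(1+\xi)(1+t\xi)$. For $j<N/2$ we have
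$q(\xi_j)>0$ and, by \eqref{pj},
\[
0=(T(t)u,p_j)=q(\xi_j)\hat u_j-q(-\xi_j)\hat u_{j'} .
\]
Lemma \ref{mirror} yields $|\hat u_j|\le|\hat u_{j'}|$. As $\xi_{N/2}=0$, it follows that
\[
-\|u\|^2\le(Xu,u)=\sum_{j<N/2}\xi_j\big(\hat u_j^2-\hat u_{j'}^2\big)\le0 .
\]
Now use $(T(t)u,u)=\|u\|^2+t(Xu,u)$.
\end{proof}

These lemmas give the one-dimensional result.

\begin{theorem}\label{th1}
For the system \eqref{sys1}, Algorithm 1 with $l\ge1$ and $\omega\in(0,3/4]$ satisfies
\[
\|I-B_kA_k\|_{A_k}\le\frac{m}{2l\omega+m}<1,\qquad 1\le k\le K,
\]
where $m=1$ if $a_0+2a_1=0$, and $m=\max\{2,\,a_0/(a_0-2a_1)\}$ otherwise.
\end{theorem}

\begin{proof}
Let $b=\max\{\frac12,2a_1/a_0\}<1$. By Lemma \ref{coarse}, $A_k=d_kT(t_k)$ and
$D_k=d_kI$, with $d_k>0$ and $t_k\in[-1,b]$. Hence
$\lambda_{\max}(D_k^{-1}A_k)\le2$, and Lemma \ref{app1} gives \eqref{app} with
$m=1/(1-b)$. If $a_0+2a_1=0$, every $t_k$ equals $-1$, and it gives \eqref{app} with
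$m=1$. Apply Lemma \ref{frame}.
\end{proof}

\begin{remark}
Section 2 of \cite{CDS} proves this bound for $\omega\le1/2$, with
$m_0=(1+\widetilde m_0)^2$ in place of $m$. Here $\widetilde m_0$ is the supremum of
the sequence in \cite[(2.20)]{CDS}. That sequence vanishes if $a_0+2a_1=0$; otherwise
it starts at $(a_0+2a_1)/(a_0-2a_1)$ and tends to $3$. So $m_0=m=1$ in the first
case and $m_0\ge4m^2$ in the second, and Theorem \ref{th1} contains that result. At
the endpoint $a_0=2a_1$ the constant $m_0$ is infinite, and this case is excluded in
\cite{CDS} too.
\end{remark}

\section{Uniform convergence of the V-cycle MGM in 2D}

We turn to the system
\begin{equation}\label{sys2}
\mathbf A_h\mathbf v=\mathbf f_h,\qquad
\mathbf A_h=c_1I\otimes I+c_2(I\otimes L+L\otimes I),\qquad c_1\ge0,\quad c_2>0,
\end{equation}
of order $(2^K-1)^2$. The grid transfers are $\mathbf P=P\otimes P$ and
$\mathbf R=R\otimes R=\frac14\mathbf P^T$. With these, the matrices $\mathbf A_k$,
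$\mathbf D_k$, $\mathbf B_k$ are defined as in Section 2. Put
\[
\mathbf T(s,t)=\tfrac12\big(T(s)\otimes T(t)+T(t)\otimes T(s)\big).
\]
This matrix has unit diagonal. Its eigenvectors are $\phi_i\otimes\phi_j$, with
eigenvalues $F(\xi_i,\xi_j)$, where
\[
F(\xi,\eta)=\tfrac12\big[(1+s\xi)(1+t\eta)+(1+t\xi)(1+s\eta)\big].
\]
Throughout this section the parameters lie in the rectangle
\begin{equation}\label{rect}
0\le s\le\tfrac12,\qquad -1\le t\le\tfrac12 .
\end{equation}
In particular $F$ is nonnegative on $[-1,1]^2$ and positive in its interior.

\subsection{Convergence estimates in 2D}

\begin{lemma}\label{symbol}
On $[-1,1]^2$ we have $F\le9/4$, and $F(\xi,\eta)\ge1/4$ if $\min\{\xi,\eta\}\le0$.
\end{lemma}

\begin{proof}
The function $F$ is symmetric and affine in each variable. It is therefore enough to
check the upper bound at the vertices of $[-1,1]^2$ and the lower bound at those of
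$[-1,0]\times[-1,1]$. By \eqref{rect},
\begin{align*}
F(1,1)&=(1+s)(1+t)\le\tfrac94, & F(-1,1)&=1-st\in[\tfrac34,\tfrac32],\\
F(-1,-1)&=(1-s)(1-t)\in[\tfrac14,2], & F(0,\pm1)&=1\pm\tfrac12(s+t)\ge\tfrac12 .\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{app2}
If $\mathbf P^T\mathbf T(s,t)u=0$, then $\|u\|^2\le16\,(\mathbf T(s,t)u,u)$.
\end{lemma}

\begin{proof}
Write $u=\sum_{i,j}\hat u_{ij}\,\phi_i\otimes\phi_j$ and
$q(\xi,\eta)=(1+\xi)(1+\eta)F(\xi,\eta)$. Let $i,j<N/2$. By \eqref{pj},
$p_i\otimes p_j$ is in the range of $\mathbf P$, hence orthogonal to
$\mathbf T(s,t)u$. This means that
\[
q(\xi_i,\xi_j)\hat u_{ij}
=q(-\xi_i,\xi_j)\hat u_{i'j}+q(\xi_i,-\xi_j)\hat u_{ij'}-q(-\xi_i,-\xi_j)\hat u_{i'j'} .
\]
Here $q(\xi_i,\xi_j)>0$. By Lemma \ref{mirror}, applied in one variable at a time,
the three values of $q$ on the right lie in $[0,q(\xi_i,\xi_j)]$. Consequently
\[
\hat u_{ij}^2\le3\big(\hat u_{i'j}^2+\hat u_{ij'}^2+\hat u_{i'j'}^2\big).
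\]
As $(i,j)$ varies, the index pairs on the right are all distinct, and they belong to
the set $\mathcal H=\{(i,j):\max\{i,j\}\ge N/2\}$ of the remaining frequencies.
Summing, and then using Lemma \ref{symbol} and $F\ge0$, we find
\[
\|u\|^2\le4\sum_{\mathcal H}\hat u_{ij}^2
\le16\sum_{\mathcal H}F(\xi_i,\xi_j)\,\hat u_{ij}^2\le16\,(\mathbf T(s,t)u,u).\qedhere
\]
\end{proof}

We arrive at the main result.

\begin{theorem}\label{th2}
For the system \eqref{sys2}, Algorithm 1 with $l\ge1$ and $\omega\in(0,2/3]$ satisfies
\[
\|\mathbf I-\mathbf B_k\mathbf A_k\|_{\mathbf A_k}\le\frac{16}{2l\omega+16}<1,
\qquad 1\le k\le K .
\]
\end{theorem}

\begin{proof}
Since $L=2I-2X$, we have $\mathbf A_h=(c_1+4c_2)\mathbf T(0,t)$ with
$t=-4c_2/(c_1+4c_2)\in[-1,0)$. By Lemma \ref{coarse},
$\mathbf R\mathbf T(s,t)\mathbf P$ is a positive multiple of
$\mathbf T(\psi(s),\psi(t))$, and \eqref{rect} is preserved. Thus on every level
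$\mathbf A_k=d_k\mathbf T(s_k,t_k)$ and $\mathbf D_k=d_k\mathbf I$, with $d_k>0$ and
$(s_k,t_k)$ in \eqref{rect}. Lemma \ref{symbol} gives
$\lambda_{\max}(\mathbf D_k^{-1}\mathbf A_k)\le9/4$, and Lemma \ref{app2} gives
\eqref{app} with $m=16$. Apply Lemma \ref{frame}.
\end{proof}

Since $m/(2l\omega+m)$ increases with $m$, Theorem \ref{th2} contains the theorem of
\cite[Section 3]{CDS}, in which $m=1536$ and $\omega\le1/4$.

\begin{remark}
Let $H=\frac1{12}\tridiag(1,10,1)=\frac56T(\frac15)$, $c_1\ge0$ and $c_2>0$. The
matrix $c_1H\otimes H+c_2(H\otimes L+L\otimes H)$ of the compact scheme mentioned in
\cite[Section 3]{CDS} equals $H\otimes W+W\otimes H$ with $W=\frac12c_1H+c_2L$. It is
therefore a positive multiple of $\mathbf T(\frac15,t)$ for some
$t\in[-1,\frac15]$, and Theorem \ref{th2} holds for it with the same proof.
\end{remark}

\section{Applications to the Feynman--Kac equation}

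Let $h$ and $\tau$ be the space and time steps, and take $2^K-1$ interior points in
each direction. At each time step, the schemes \cite[(4.14), (4.18)]{CDS} for
\eqref{FK} have the coefficient matrices
\begin{equation}\label{schemes}
A_h=\beta H+\mu L\quad\text{in 1D},\qquad
\mathbf A_h=\beta I\otimes I+\mu(I\otimes L+L\otimes I)\quad\text{in 2D}.
\end{equation}
Here $\mu=\kappa_\alpha\tau^\alpha/h^2$, and $\beta>0$ is the leading weight of the
time discretization.

\begin{theorem}
For the matrices \eqref{schemes}, all $\beta,\mu>0$, $l\ge1$ and $1\le k\le K$,
Algorithm 1 satisfies
\[
\|I-B_kA_k\|_{A_k}\le\frac{2}{2l\omega+2}\quad\big(0<\omega\le\tfrac34\big),\qquad
\|\mathbf I-\mathbf B_k\mathbf A_k\|_{\mathbf A_k}\le\frac{16}{2l\omega+16}
\quad\big(0<\omega\le\tfrac23\big).
\]
\end{theorem}

\begin{proof}
In 1D, $2a_1/a_0=(\beta-12\mu)/(5\beta+12\mu)\in(-1,\frac15)$, so Theorem \ref{th1}
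applies with $m=2$. In 2D, use Theorem \ref{th2} with $c_1=\beta$ and $c_2=\mu$.
\end{proof}

The corresponding constants in \cite[Section 5]{CDS} are $16$ and $1536$, in place of
$2$ and $16$.

\section{Concluding remarks}

Beyond the classical V-cycle induction, the proof rests on three facts. Coarsening
keeps the parameters in a fixed range. After an exact coarse grid correction, each low
frequency is dominated by its mirror frequencies. On those frequencies the symbol is
bounded below. The second fact needs the symbol to be affine in the cosine of each
frequency variable, so the argument does not cover wider stencils or dense Toeplitz
matrices. Like the theorems of \cite{CDS}, ours concern Galerkin coarsening and not
rediscretized coarse matrices. We do not claim that the rates are optimal.

\end{document}
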